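# GENERALIZED QUASI-VARIATIONAL-LIKE INEQUALITIES: VALUES THAT GUARANTEE A SOLUTION FOR $k$ AGENTS BUT NOT FOR $k+1$

Claude

*Autonomous unpublished manuscript*

The standard existence theorems for the generalized quasi-variational-like inequality problem require an upper semi-continuous correspondence $F$ with convex, contractible or acyclic values. These properties pass to Cartesian products, so the number of agents is immaterial in applications to abstract economies. We show that for other values this number is decisive, and that every threshold occurs. For each $k\ge1$ there is a simply connected compact polyhedron $A_k$ with two properties. If $F$ is a product of at most $k$ upper semi-continuous correspondences whose values are compact and either contractible or homotopy equivalent to $A_k$, then the problem on a compact convex set is solvable under the usual semi-continuity, convexity and diagonal quasi-concavity assumptions on the other data. With $k+1$ factors it may have no solution, even in Euclidean space, with a polynomial functional, and with all values of the factors homeomorphic to $A_k$. For each odd prime $p$ we also give a cohomological condition on general compact values that suffices for $p-2$ factors.

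## 1. Introduction

The generalized quasi-variational-like inequality problem (GQVLIP) of Yao [27] unifies the problems of Chan and Pang [5] and of Parida and Sen [18]. In the form studied by Tian [22], one seeks $x^*\in K(x^*)$ and $y^*\in F(x^*)$ such that $\phi(x^*,y^*,z)\le\gamma$ for all $z\in K(x^*)$. By a selection argument, Tian reduced the assumptions on $\phi$ to lower semi-continuity and diagonal quasi-concavity. The values of $F$ were convex or contractible. He applied the results to generalized abstract economies, in which each agent has a correspondence $F_i$ and $F=\prod_iF_i$.

Since $\phi$ has no convexity property in $y$, the assumption on $F$ is essentially topological. Contractibility goes back to Debreu [7], and the theorem of Eilenberg and Montgomery [9] allows it to be weakened to acyclicity over a field (see Górniewicz [11] and Park [19]). There are also fixed point theorems for non-acyclic values. They impose further conditions, such as continuity of $F$ (O'Neill [17], Cauty [4, Théorème 12]), bounds on the dimension of the set where acyclicity fails [11], or conditions on the position of the values in Euclidean space (see Saveliev [21]).

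Convexity, contractibility and acyclicity over a fixed field are all preserved by products. For such values, an existence theorem for one agent is thus a theorem for any number of agents. Tian's model leads one to ask whether this is true of all values, or at least whether some fixed number of agents is enough to decide the matter.

We answer both questions in the negative and determine all possible thresholds. For every $k\ge1$ we obtain a polyhedron $A_k$ that can replace contractible values for up to $k$ agents, but not for $k+1$ (Theorems 3 and 4). The positive half holds on compact convex sets under Tian's assumptions on $K$ and $\phi$. It requires only upper semi-continuity of the compact-valued $F_i$, although $A_k$ is acyclic for no nonzero coefficient group. We know of no earlier existence theorem in which a condition on the values gives such a threshold.

The proof attaches to a polyhedron an integer, its *length*, defined in stable homotopy theory. Section 3 shows that every length $k+1$ occurs. Section 4 proves existence when the number of factors is less than the length. Section 5 builds counterexamples with as many factors as the length, and §6 treats economies. The construction of $A_k$ depends on an integer that we show to be finite and large but do not compute.

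Several tools are borrowed. The selection argument follows Yannelis and Prabhakar [26] and Tian [22], with an enlargement of the constraints in the spirit of Tulcea [24]. Cohomotopy was applied to correspondences by Kryszewski [12]. The length is modeled on generation time [2], weight filtrations [3] and exponents of nilpotence [15]. Its lower bound uses the ghost argument (see Christensen [6]) and a sparseness argument of the kind used by Toda [23].

## 2. Notation and definitions

Throughout, $X$ is a nonempty compact convex subset of a Hausdorff topological vector space $E$, and $Y$ is a Hausdorff space. The correspondence $F\colon X\to2^Y$ is upper semi-continuous (u.s.c.) with nonempty compact values, so its graph is compact. When we write $F=F_1\times\dots\times F_k$, each $F_i\colon X\to2^{Y_i}$ has these properties and $Y=\prod Y_i$.

Let $K\colon X\to2^X$ have nonempty convex values, and let $\bar K(x)$ be the closure of $K(x)$. Let $\gamma\in\mathbb R$. A function $\phi\colon X\times Y\times X\to\mathbb R\cup\{\pm\infty\}$ is *$\gamma$-diagonally quasi-concave* if $\min_\nu\phi(x,y,z_\nu)\le\gamma$ whenever $y\in Y$ and $x\in\operatorname{co}\{z_1,\dots,z_m\}$. We call $(K,\phi)$ *regular* if $\phi$ has this property and one of the following holds.

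(A) $K$ has open lower sections, $\bar K$ has a closed graph, and $\phi$ is lower semi-continuous (l.s.c.) in $(x,y)$.

(B) $E$ is locally convex and $K$ has a closed graph. For some topology $\sigma$ on $X$ at least as fine as the given one, $K$ is l.s.c. from $X$ to $X_\sigma$ and $\phi$ is l.s.c. on $X\times Y\times X_\sigma$.

A *solution* is a pair $(x^*,y^*)$ such that
$$x^*\in\bar K(x^*),\qquad y^*\in F(x^*),\qquad \sup_{z\in K(x^*)}\phi(x^*,y^*,z)\le\gamma .$$
The GQVLIP is the case where $K$ has closed values, $\gamma=0$, and $\phi(x,y,z)=-\langle\theta(x,y),\pi(z,x)\rangle$, with $\theta$ and $\pi$ taking values in paired vector spaces.

REMARK 1. Condition (A) contains the assumptions on $K$ and $\phi$ in [22, Theorem 2 and Proposition 1]. Condition (B), with the weak and norm topologies, contains those in [22, Theorem 1].

We say that $F$ has the *coincidence property* if, for every simplex $\Delta$, every continuous $e\colon\Delta\to X$, and every continuous
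$$g\colon\{(t,y):t\in\Delta,\ y\in F(e(t))\}\to\Delta,$$
there is a point $(t,y)$ with $g(t,y)=t$.

We use spectra and their modules as in [10, 14]. All their limits and colimits are homotopy limits and colimits. The sphere spectrum is $\mathbb S$, and $T^\vee$ is the Spanier–Whitehead dual of a finite spectrum $T$. A pointed polyhedron is identified with its suspension spectrum where appropriate.

For classes $\mathcal U,\mathcal V$ of spectra, $\mathcal U*\mathcal V$ consists of all $T$ that fit in a cofiber sequence $U\to T\to V$ with $U\in\mathcal U$ and $V\in\mathcal V$. This operation is associative. Thus $\mathcal U_1*\dots*\mathcal U_r$ consists of the spectra having a filtration with successive quotients in $\mathcal U_1,\dots,\mathcal U_r$.

Let $C$ be a finite spectrum, and let $\langle m\rangle_C$ be the class of finite, possibly empty, wedges of copies of $\Sigma^mC$. A *$C$-run* is a member of
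$$\langle a\rangle_C*\langle a+1\rangle_C*\dots*\langle b\rangle_C$$
for some integers $a\le b$. The increasing order is essential. Write $\mathcal R(C)$ for the class of $C$-runs. The *length* of $C$ is
$$\ell(C)=\min\{r\ge1:\ \mathbb S\text{ is a retract of a member of }\mathcal R(C)^{*r}\},$$
with $\min\varnothing=\infty$. Note that $\mathcal R(\Sigma C)=\mathcal R(C)$, and that the dual of a $C$-run is a $C^\vee$-run. If $U$ is finite, its skeleton filtration shows that $U\wedge C$ is a $C$-run.

For an odd prime $p$, put $q=2p-2$. Let $H$ be the mod $p$ Eilenberg–MacLane spectrum and $P\colon H\to\Sigma^qH$ the first Steenrod power. The symbol $P^a$ always denotes the $a$-fold composite of $P$.

We record three known results. Lemma 1 collects standard facts about sheaves of spectra; see Lurie [13, Chapter 7] and Volpe [25]. Lemma 2 is the nilpotence theorem of Devinatz, Hopkins and Smith [8, Theorem 1]. Lemma 3 follows from Milnor [16]. For a compact Hausdorff pair, put $D(Z,Z')=\Gamma_c(Z\setminus Z';\mathbb S)$ and $D(Z)=D(Z,\varnothing)$.

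LEMMA 1. (i) *$D(Z,Z')$ is a contravariant homotopy functor of the pointed space $Z/Z'$. It equals $(Z/Z')^\vee$ for finite CW pairs and takes cofiltered limits to colimits. Consequently it takes products of pairs to smash products, and $\pi_{-j}(H\wedge D(Z))$ is the Čech cohomology group $H^j(Z;\mathbb F_p)$.*

(ii) *Let $f\colon Z\to Q$ be a continuous map to a finite-dimensional cube. The stalk of $f_*\mathbb S$ at $x$ is $D(f^{-1}(x))$, and $\Gamma_c(\operatorname{int}Q;f_*\mathbb S)=D(Z,f^{-1}(\partial Q))$.*

(iii) *For sheaves of spectra on $Q$, stalks detect equivalences and commute with colimits and Postnikov truncations. The functor $\Gamma_c(\operatorname{int}Q;-)$ commutes with colimits.*

LEMMA 2. *Let $f$ be a map of finite spectra such that $MU\wedge f$ is null, where $MU$ is the complex cobordism spectrum. Then some smash power of $f$ is null.*

LEMMA 3. *The operation $P$ is primitive and $P^p=0$. The dual Steenrod algebra is the tensor product of a polynomial algebra on generators of degrees $2p^i-2$, $i\ge1$, and an exterior algebra on generators of degrees $2p^i-1$, $i\ge0$. In particular, below degree $2p^3-1$ the Steenrod algebra is concentrated in degrees congruent to $0,1,2$ or $3$ modulo $q$.*

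## 3. Spectra of prescribed length

Fix an odd prime $p$ and put $\Lambda=\mathbb F_p[P]/(P^p)$. For every spectrum $T$, the homology $H_*T=\pi_*(H\wedge T)$ is a graded $\Lambda$-module on which $P$ lowers degree by $q$. Call $T$ *$\Lambda$-free* if this module is free, and let $\mathcal F$ be the class of such spectra. In a free module,
$$\ker P=\operatorname{im}P^{p-1},\qquad \ker P^{p-1}=\operatorname{im}P. \tag{1}$$
Since $P$ is primitive, the Künneth formula shows that $U\wedge T\in\mathcal F$ for every $T\in\mathcal F$ and every spectrum $U$.

LEMMA 4. *The sphere $\mathbb S$ is not a retract of a member of $\mathcal F^{*(p-2)}$.*

PROOF. Put $r=p-2$. Let $\omega_m=P$ for odd $m$ and $\omega_m=P^{p-1}$ for even $m$. Define $t_0=0$ and $t_m=t_{m-1}+\deg\omega_m-1$. Then $t_m\equiv-m\pmod q$ and $t_{2r}=r(pq-2)$.

We first construct a Postnikov tower $W_{2r}\to\dots\to W_0=H$ in which $W_m$ is the fiber of a map $\kappa_m\colon W_{m-1}\to\Sigma^{t_m+1}H$ whose restriction to the top layer $\Sigma^{t_{m-1}}H$ is $\omega_m$. Take $\kappa_1=P$ and put $W_{-1}=0$.

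Suppose $\kappa_m$ is given, with $m<2r$. The map $\kappa_{m+1}$ exists if the class
$$\omega_{m+1}\kappa_m\in H^{t_{m+1}+2}(W_{m-1})$$
vanishes. Its restriction to the top layer is $P^p=0$, so it comes from $H^{t_{m+1}+2}(W_{m-2})$. That group has a filtration by subquotients of the Steenrod algebra in the degrees
$$t_{m+1}+2-t_i,\qquad 0\le i\le m-2 .$$
These degrees are at most $rpq<2p^3-1$. They are congruent to $-(m-1-i)$ modulo $q$, and $1\le m-1-i\le2r-2=q-4$. Their residues therefore lie between $4$ and $q-1$. By Lemma 3 the group is zero, and the tower exists.

Let $W[a,b]$ be the truncation of $W_{2r}$ with homotopy groups in degrees $t_a,\dots,t_b$. For $0\le a\le b<2r$, consider the composite
$$f\colon W[a+1,b+1]\to W[a,b+1]\to W[a,b].$$
We claim that $f\wedge T$ is zero on homotopy groups for every $T\in\mathcal F$.

Let $a+1\le m\le b$ and $\xi\in\pi_*(W[m,b+1]\wedge T)$. Its leading term $\bar\xi\in\pi_*(\Sigma^{t_m}H\wedge T)$ lifts to $W[m,m+1]\wedge T$, so $\omega_{m+1}\bar\xi=0$. By (1), $\bar\xi=\omega_m\eta$ for some $\eta$. Let $\delta$ be the connecting map of
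$$W[m,b+1]\to W[m-1,b+1]\to\Sigma^{t_{m-1}}H .$$
The leading term of $\delta\eta$ is $\pm\omega_m\eta$. Hence $\xi\mp\delta\eta$ comes from $W[m+1,b+1]\wedge T$, and it has the same image as $\xi$ in $\pi_*(W[a,b+1]\wedge T)$.

Apply this for $m=a+1,\dots,b$. The image in $\pi_*(W[a,b+1]\wedge T)$ of any class from $W[a+1,b+1]\wedge T$ then comes from the layer $b+1$. It vanishes in $W[a,b]\wedge T$, which proves the claim.

A composite of $s$ maps with this property is zero on homotopy groups after smashing with any $T\in\mathcal F^{*s}$. Indeed, take $T'\to T\to T''$ with $T'\in\mathcal F^{*(s-1)}$ and $T''\in\mathcal F$. The first map sends every class to one that comes from $T'$, and the other maps kill it by induction. The conclusion passes to retracts of $T$. But the composite of the $r$ maps
$$W[r,2r]\to W[r-1,2r-1]\to\dots\to W[0,r]$$
is an isomorphism on $\pi_{t_r}=\mathbb F_p$. So $\mathbb S$ is not such a retract. □

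LEMMA 5. *There is a finite spectrum $B$, with one cell in each of the dimensions $0,q,\dots,c=(p-1)q$, such that $p-1\le\ell(B)<\infty$.*

PROOF. We use a standard idempotent construction (cf. [20, Appendix C]). Let $M=\mathbb S\cup_{\alpha_1}e^q$, so that $H_*M$ has a basis $x,Px$ with $\deg x=q$. Since $(p-1)!$ is prime to $p$, the symmetrizing idempotent splits a summand off the $p$-localization of $M^{\wedge(p-1)}$. Its homology consists of the symmetric tensors, and
$$P^{p-1}\big(x^{\otimes(p-1)}\big)=(p-1)!\,(Px)^{\otimes(p-1)}\ne0 .$$
The summand has a $p$-local cell structure with the stated cells. Multiplying the attaching maps successively by integers prime to $p$, we obtain it as the localization of a finite spectrum $B$ with the same cells. The module $H_*B$ is free on one generator of degree $c$.

We show by induction on $b$ that every $T\in\langle a\rangle_B*\dots*\langle b\rangle_B$ is $\Lambda$-free. Suppose $T$ is, and consider $T\to T'\to V$ with $V\in\langle b+1\rangle_B$. The module $H_*T$ vanishes above degree $b+c$, so its part of degree $b+c$ is spanned by members of a $\Lambda$-basis. The module $H_*\Sigma^{-1}V$ is free on generators of degree $b+c$. The connecting homomorphism is therefore obtained by tensoring a linear map with $\Lambda$ and including a free summand. Its kernel and cokernel are free, so $H_*T'$ is free. Lemma 4 now gives $\ell(B)\ge p-1$.

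For finiteness, let $f\colon\Phi\to\mathbb S$ be the fiber of the coevaluation $\mathbb S\to B\wedge B^\vee$. Since $B$ has only even cells, $MU\wedge B$ is a nonzero free $MU$-module. The coevaluation thus becomes a split monomorphism after smashing with $MU$, and $MU\wedge f$ is null. By Lemma 2, $f^{\wedge N}$ is null for some $N$, so $\mathbb S$ is a retract of its cofiber. This cofiber has a filtration whose $N$ quotients are the $B$-runs $\Phi^{\wedge i}\wedge B^\vee\wedge B$, $0\le i<N$. Hence $\ell(B)\le N$. □

We do not know $\ell(B)$ exactly. The next proof avoids the need for it: passing to a wedge of $j$ widely separated shifts of $B$ divides the length by $j$, up to rounding.

PROPOSITION 1. *For every $k\ge1$ there is a finite spectrum $C$, with nonzero free integral homology, such that $\ell(C)=k+1$.*

PROOF. Choose a prime $p\ge k^2+2$, take $B$ from Lemma 5, and put $\ell=\ell(B)>k^2$. Let $j=\lceil\ell/(k+1)\rceil$. Since $jk\le k(\ell+k)/(k+1)<\ell$, we have
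$$jk<\ell\le j(k+1). \tag{2}$$
Choose $T\in\mathcal R(B)^{*j(k+1)}$ having $\mathbb S$ as a retract, together with a filtration that exhibits this membership. Let $b$ bound $|m|$ for all the classes $\langle m\rangle_B$ in the filtration. Fix an integer $G>\max\{2b,\,2cjk\}$ and put
$$C=\bigvee_{i=0}^{j-1}\Sigma^{-iG}B .$$

*Upper bound.* Divide the runs of $T$ into $k+1$ consecutive groups of $j$, and number the runs in each group by $i=0,\dots,j-1$. A quotient in $\langle m\rangle_B$ belonging to run $i$ is a summand of a member of $\langle m+iG\rangle_C$. Since $G>2b$, the numbers $m+iG$ increase strictly within each group. Wedging the complementary summands onto $T$, we obtain a member of $\mathcal R(C)^{*(k+1)}$ having $\mathbb S$ as a retract.

*Lower bound.* Suppose that $\mathbb S$ is a retract of some $U\in\mathcal R(C)^{*k}$. Splitting each copy of $C$ into its summands gives a filtration of $U$ with quotients $V_\alpha$. They are indexed in lexicographic order by triples $\alpha=(h,w,i)$, where $0\le h<k$ numbers the run, $w$ is the shift of $C$, and $0\le i<j$. Put
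$$m_\alpha=w-iG,\qquad e_\alpha=jh+i,\qquad \mu_\alpha=m_\alpha+c\,e_\alpha .$$
Then $V_\alpha\in\langle m_\alpha\rangle_B$, so its cells have dimensions between $m_\alpha$ and $m_\alpha+c$. We claim that
$$\beta<\alpha\ \text{ and }\ \mu_\beta>\mu_\alpha\quad\Longrightarrow\quad[V_\alpha,\Sigma V_\beta]=0. \tag{3}$$
If $\beta<\alpha$ and $e_\beta\ge e_\alpha$, then $h_\beta=h_\alpha$, $i_\beta\ge i_\alpha$ and $w_\beta\le w_\alpha$. In that case
$$\mu_\beta-\mu_\alpha=(w_\beta-w_\alpha)-(G-c)(i_\beta-i_\alpha)\le0 .$$
The hypothesis of (3) therefore forces $e_\beta<e_\alpha$, and then $m_\beta-m_\alpha>c$. So (3) holds for dimensional reasons.

By (3), adjacent quotients with $\beta<\alpha$ and $\mu_\beta>\mu_\alpha$ form a split extension and may be interchanged. We can thus sort the quotients into three consecutive blocks,
$$\mu<-c,\qquad -c\le\mu\le c(jk-1),\qquad \mu>c(jk-1),$$
keeping the original order within each block. This gives $U\in\{U_-\}*\{U_0\}*\{U_+\}$.

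All cells of $U_+$ have positive dimension, so the inclusion $\mathbb S\to U$ lifts to the stage formed by the first two blocks. All cells of $U_-$ have negative dimension, so the restriction of the retraction to that stage factors through $U_0$. Hence $\mathbb S$ is a retract of $U_0$.

In the middle block we have $|m_\alpha|\le cjk$. If $\beta<\alpha$ lie in this block and $h_\beta=h_\alpha$, then $w_\beta\le w_\alpha$ gives
$$(i_\beta-i_\alpha)G\le m_\alpha-m_\beta<G,$$
so $i_\beta\le i_\alpha$. Thus $e_\alpha$ is nondecreasing along the middle block. While $e_\alpha$ is constant, $m_\alpha$ increases strictly. Since $e_\alpha$ takes at most $jk$ values, $U_0\in\mathcal R(B)^{*jk}$. This contradicts (2). □

## 4. Existence theorems for general functions

We first reduce the problem to the coincidence property, and then reduce that property to a statement about spectra.

LEMMA 6. *If $F$ has the coincidence property and $(K,\phi)$ is regular, then there is a solution.*

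PROOF. Assume first that $K$ has open lower sections and $\phi$ is l.s.c. in $(x,y)$. Let $X_0\subset X$ be any closed set containing the fixed points of $K$. We claim that some $x\in X_0$ and $y\in F(x)$ satisfy $\sup_{z\in K(x)}\phi(x,y,z)\le\gamma$.

Otherwise the graph of $F$ is covered by finitely many open sets $O_\nu$, each of one of the forms
$$\{(x,y):z_\nu\in K(x),\ \phi(x,y,z_\nu)>\gamma\},\qquad\{(x,y):z_\nu\in K(x),\ x\notin X_0\}.$$
Regard a subordinate partition of unity as a map $\lambda$ from the graph to a simplex $\Delta$, and put $e(t)=\sum t_\nu z_\nu$. The coincidence property gives $t$, $x=e(t)$ and $y\in F(x)$ with $\lambda(x,y)=t$. Then $x\in K(x)$, so $x\in X_0$. Every $O_\nu$ with $t_\nu>0$ is therefore of the first form. This contradicts diagonal quasi-concavity and proves the claim.

Under (A), take $X_0=\{x:x\in\bar K(x)\}$.

Under (B), let $V$ be an open convex symmetric neighborhood of $0$. The correspondence $x\mapsto(K(x)+V)\cap X$ has open lower sections. Its fixed points lie in the closed set $\{x:x\in K(x)+\bar V\}$. The claim gives $(x_V,y_V)$ in the graph of $F$ with
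$$x_V\in K(x_V)+\bar V,\qquad \sup_{z\in K(x_V)}\phi(x_V,y_V,z)\le\gamma .$$
As $V$ shrinks, a subnet converges to a point $(x^*,y^*)$ of the graph, and $x^*\in K(x^*)$. Suppose $\phi(x^*,y^*,z)>\gamma$ for some $z\in K(x^*)$. Then $\phi>\gamma$ on $O\times O'$, where $O$ is a neighborhood of $(x^*,y^*)$ and $O'$ is a $\sigma$-open neighborhood of $z$. Eventually $(x_V,y_V)\in O$ and $K(x_V)\cap O'\ne\varnothing$, a contradiction. □

Consider cofiber sequences $T_i\to\mathbb S\xrightarrow{u_i}U_i$ for $1\le i\le k$. The map $u_1\wedge\dots\wedge u_k$ is the composite $\mathbb S\to U_1\to U_1\wedge U_2\to\cdots$. If it is null, then $\mathbb S$ is a retract of its fiber, which belongs to
$$\{T_1\}*\{U_1\wedge T_2\}*\dots*\{U_1\wedge\dots\wedge U_{k-1}\wedge T_k\}. \tag{4}$$

LEMMA 7. *Suppose $F=F_1\times\dots\times F_k$ does not have the coincidence property. Then there are sheaves of spectra $\mathcal G_1,\dots,\mathcal G_k$ on a cube $Q=[-1,1]^n$ such that*

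(i) *each stalk of $\mathcal G_i$ is the fiber of $\mathbb S\to D(F_i(x))$ for some $x\in X$;*

(ii) *the spectra $T_i=\Sigma^n\Gamma_c(\operatorname{int}Q;\mathcal G_i)$ fit in cofiber sequences $T_i\to\mathbb S\xrightarrow{u_i}U_i$ with $u_1\wedge\dots\wedge u_k$ null.*

PROOF. Let $\Delta,e,g$ violate the property. Place $\Delta$ in the interior of a cube $Q$, with $0\in\Delta$, and let $r\colon Q\to\Delta$ be a retraction. Let $Z_i$ be the graph of $F_i\circ e\circ r$, with projection $f_i\colon Z_i\to Q$. Put $Z=\prod Z_i$, $f=\prod f_i$ and $\partial Z=f^{-1}(\partial(Q^k))$.

On the closed subset of $Z$ lying over the diagonal of $Q^k$, consider the map $(t,y)\mapsto g(r(t),y)$. Extend it to $\bar g\colon Z\to\Delta$ by Tietze's theorem, and put $\hat g=(\bar g,\dots,\bar g)$. A point at which $f=\hat g$ would lie over the diagonal of $\Delta^k$ and give a coincidence for $g$. Hence $f-\hat g$ has no zero. Also $f-s\hat g$ has no zero on $\partial Z$ for $0\le s\le1$.

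Collapse the complement of a sufficiently small open ball about $0\in\mathbb R^{nk}$. The homotopy $f-s\hat g$ then shows that $f\colon Z/\partial Z\to Q^k/\partial(Q^k)$ is null-homotopic.

Let $\mathcal G_i$ be the fiber of the map of sheaves $\mathbb S\to(f_i)_*\mathbb S$, and let
$$u_i\colon\ \mathbb S=\Sigma^nD(Q,\partial Q)\longrightarrow\Sigma^nD\big(Z_i,f_i^{-1}(\partial Q)\big)$$
be induced by $f_i$. By Lemma 1, the stalks and fibers are as stated, and $u_1\wedge\dots\wedge u_k$ is the map induced by $f$. So it is null. □

THEOREM 1. *Let $A$ be a pointed compact polyhedron with $\ell(A^\vee)>k$. Suppose that*

(i) *$F=F_1\times\dots\times F_k$, and each $F_i(x)$ is contractible or homotopy equivalent to $A$;*

(ii) *$(K,\phi)$ is regular.*

*Then there is a solution.*

PROOF. By Lemma 6 it suffices to prove the coincidence property. Suppose it fails, and apply Lemma 7. Every stalk of $\mathcal G_i$ is equivalent to $0$ or to $C=\Sigma^{-1}A^\vee$.

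Let $R=\tau_{\ge0}\operatorname{End}(C)$ be the connective cover of the endomorphism ring spectrum. Then $C$ is a left $R$-module, and $\mathcal M_i=\tau_{\ge0}\operatorname{Hom}(C,\mathcal G_i)$ is a sheaf of right $R$-modules. Consider the evaluation map $\mathcal M_i\otimes_RC\to\mathcal G_i$. Since $C$ is finite, $\operatorname{Hom}(C,-)$ commutes with stalks. On each stalk the map is thus $0\to0$ or $R\otimes_RC\to C$, so it is an equivalence. Lemma 1(iii) gives
$$T_i\simeq M_i\otimes_RC,\qquad M_i=\Sigma^n\Gamma_c(\operatorname{int}Q;\mathcal M_i).$$

Write $M_i$ as a filtered colimit of finite cell $R$-modules $M_i'$. Then $U_i$ is the filtered colimit of the cofibers $U_i'$ of the composites $M_i'\otimes_RC\to T_i\to\mathbb S$. Since $\mathbb S$ is compact, the $M_i'$ can be chosen so that $\mathbb S\to U_1'\wedge\dots\wedge U_k'$ is already null.

The $U_i'$ are finite spectra. By (4), $\mathbb S$ is a retract of a spectrum filtered with $k$ quotients of the form $M\otimes_RC$, where $M$ is a finite cell $R$-module. Since $R$ is connective, the cells of $M$ can be attached in order of dimension, all those of one dimension simultaneously. The skeleton filtration then makes $M\otimes_RC$ a $C$-run. Hence $\ell(A^\vee)=\ell(C)\le k$, a contradiction. □

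REMARK 2. If $A$ is a point, then $\ell(A^\vee)=\infty$. Theorem 1 therefore includes Theorems 1 and 2 and Proposition 1 of [22], without their assumptions of separability, metrizability, solidity or finite dimension.

The next theorem does not require the values to have the homotopy type of polyhedra. Its hypothesis can be checked in reduced Čech cohomology.

THEOREM 2. *Let $p$ be an odd prime and $1\le k\le p-2$. Suppose that $(K,\phi)$ is regular and $F=F_1\times\dots\times F_k$. Suppose also that for each $i$ there is an integer $d_i$ such that, for every $x\in X$, the map*
$$\Big(\bigoplus_{j\le d_i}\tilde H^j(F_i(x);\mathbb F_p)\Big)^{p}\to\tilde H^*(F_i(x);\mathbb F_p),\qquad(v_0,\dots,v_{p-1})\mapsto\sum_aP^av_a,$$
*is bijective. Then there is a solution.*

PROOF. Suppose the coincidence property fails, and apply Lemma 7. The homotopy group of degree $-j-1$ of a stalk of $H\wedge\mathcal G_i$ is $\tilde H^j(F_i(x);\mathbb F_p)$. Put $\mathcal V_i=\tau_{\ge-d_i-1}(H\wedge\mathcal G_i)$. The operations $P^a$ define a map
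$$\bigoplus_{a=0}^{p-1}\Sigma^{-aq}\mathcal V_i\to H\wedge\mathcal G_i ,$$
which by hypothesis is an equivalence on stalks. Applying $\Sigma^n\Gamma_c(\operatorname{int}Q;-)$, we see that $T_i$ is $\Lambda$-free. So are all the spectra listed in (4). This contradicts Lemma 4, and Lemma 6 completes the proof. □

## 5. Exact thresholds for GQVLIP

To obtain counterexamples, we first realize runs by polyhedra lying over a cube.

LEMMA 8. *Let $T$ be a $C$-run. For all sufficiently large $d$ there are a connected compact polyhedron $L$, a triangulated cube $I$, and a continuous map $\rho\colon L\to I$ with a continuous section $s$, such that*

(i) *$L$, pointed on $s(I)$, is stably equivalent to a shift of $T$;*

(ii) *over each open simplex of $I$, the fibers of $\rho$, pointed by $s$, are homeomorphic to one simply connected pointed polyhedron whose suspension spectrum lies in $\langle d\rangle_C$.*

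PROOF. After a shift, $T$ has a filtration $T_0\to\dots\to T_n=T$ with quotients $\Sigma^mC_m$, where $C_m\in\langle0\rangle_C$ and $T_0=C_0$. Define a cubical diagram on $\{0,1\}^n$ by assigning $T_m$ to each vertex that begins with exactly $m$ ones. In each of the $n$ directions, replace the arrows $U\to V$ by $\operatorname{fib}(U\to V)\to U$. The iterated cofiber of the new cube is the last vertex of the old one, which is $T$.

The vertices of the new cube are the total fibers of the faces of the old cube that contain $(0,\dots,0)$. Such a face is spanned by a set of directions. If this set is not an initial segment of $\{1,\dots,n\}$, the face is constant in one direction and its total fiber is $0$. If the set is empty, we get $C_0$. If it is $\{1,\dots,m\}$ with $m\ge1$, take fibers first in direction $m$. This leaves an $(m-1)$-cube with $\Sigma^{m-1}C_m$ at the last vertex and $0$ elsewhere. Its total fiber is $C_m$.

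An iterated cofiber is a colimit over the poset $J=(\bullet\leftarrow\bullet\to\bullet)^n$, with zeros at the added vertices. Thus $T$ is the colimit of a $J$-diagram with values in $\langle0\rangle_C$.

The $\infty$-category of finite spectra is the colimit, under suspension, of that of finite pointed spaces, and the nerve of $J$ is finite. For large $d$, the $d$-fold suspension of the diagram therefore comes from a diagram of simply connected finite pointed spaces. By induction over $J$, using simplicial mapping cylinders, represent it by a strictly commutative diagram of pointed compact polyhedra $L_j$ and inclusions.

Let $L$ be the unpointed homotopy colimit of this diagram, with its projection $\rho$ to the cube $I=|J|$. Over the open simplex $j_0<\dots<j_r$ the fiber is $L_{j_0}$. The base points define $s$. Finally, $L\simeq L/s(I)$ is the pointed homotopy colimit, which represents $\Sigma^dT$. □

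PROPOSITION 2. *Let $C$ be a finite spectrum with $\ell(C)\le r<\infty$. Then there are*

(i) *a simply connected compact polyhedron $A$ such that $A^\vee$ is a nonempty finite wedge of copies of one shift of $C$;*

(ii) *Euclidean cubes $X_h,Y_h$ and u.s.c. correspondences $F_h\colon X_h\to2^{Y_h}$, $1\le h\le r$, all of whose values are homeomorphic to $A$;*

(iii) *a polynomial map $g\colon\prod Y_h\to\prod X_h$ such that $g(y)\ne x$ whenever $y_h\in F_h(x_h)$ for all $h$.*

PROOF. By duality, $\mathbb S$ is a retract of some $T\in\{T_1\}*\dots*\{T_r\}$, where the $T_h$ are $C^\vee$-runs. Apply Lemma 8 to each $T_h$ with a common $d$, obtaining $(L_h,\rho_h,s_h)$. Let $A$ be the wedge of the polyhedra in Lemma 8(ii), one for each $h$ and each open simplex. Since $T\ne0$, statement (i) holds.

*Step 1: one factor.* We drop the index $h$ in this step. Embed $L$ in $\mathbb R^{n-1}$, and take a compact smooth neighborhood $O$ that retracts onto $L$. Let $N\subset\mathbb R^n$ be the boundary of $O\times[0,1]$, with corners rounded. The projection and the retraction give a map $a\colon N\to L$ that has a right inverse. Put $b=s\rho a$. Then $b$ is null-homotopic, and $a(x)$ and $b(x)$ lie in the same fiber of $\rho$.

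After rescaling, $N$ and a collar $N\times[-1,1]$ lie in the interior of $Q=[-1,1]^n$. The hypersurface $N$ divides $Q$ into a closed inner part $Q_+\supset N\times[0,1]$ and a closed outer part $Q_-\supset N\times[-1,0]$. Extend $a$ and $b$ to continuous maps $a\colon Q_+\to\mathbb R^{n-1}$ and $b\colon Q_-\to\mathbb R^{n-1}$ that are constant along the collar lines. Put
$$Z=\operatorname{graph}a\ \cup\ \operatorname{graph}b\ \cup\ (N\times L).$$
Let $\partial Z$ be the part over $\partial Q$, and let $v\colon Z/\partial Z\to Q/\partial Q=S^n$ be the projection. The space $Z/\partial Z$ is obtained by attaching $Q_+$ and $Q_-/\partial Q$ to $N\times L$, so it has the pointed homotopy type of a finite complex. We claim that
$$v\wedge L\ \text{ is stably null.} \tag{5}$$

For a based loop $\chi\colon[-1,1]\to S^1$, define $\Psi_\chi\colon Z/\partial Z\to S^1\wedge N_+\wedge L$ by
$$\Psi_\chi((x,t),y)=\chi(t)\wedge x\wedge y$$
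over the collar, and by the base point elsewhere. Let $\chi_+$ and $\chi_-$ be loops of degree one supported in $(0,1)$ and $(-1,0)$, respectively. Then $\Psi_{\chi_+}=c_av$ and $\Psi_{\chi_-}=c_bv$, where
$$c_a(x,t)=\chi_+(t)\wedge x\wedge a(x),\qquad c_b(x,t)=\chi_-(t)\wedge x\wedge b(x).$$
The two loops are homotopic, and $c_b$ is null-homotopic because $b$ is. Hence $c_av$ is null-homotopic.

Atiyah duality [1] identifies $S^1\wedge N_+$ with $\Sigma^n(N_+)^\vee$. Under this identification, $c_a$ is adjoint to the stable map $a\colon N_+\to L$. That map has a stable right inverse. Composing $c_a$ with the dual of the right inverse gives the coevaluation $S^n\to\Sigma^nL^\vee\wedge L$, which becomes a split monomorphism after smashing with $L$. So $c_a\wedge L$ is a split monomorphism, and (5) follows.

*Step 2: the product.* Suppose $T'\to T''\to T'''$ is a cofiber sequence and $v,v'$ are maps with $v\wedge T'$ and $v'\wedge T'''$ null. Then $v'\wedge T''$ factors through the term involving $T'$, so $v\wedge v'\wedge T''$ is null. By (5) and induction, $v_1\wedge\dots\wedge v_r\wedge T$ is null. Since $\mathbb S$ is a retract of $T$, the map $v_1\wedge\dots\wedge v_r$ is stably null.

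For large $l$, put $Z'=\prod Z_h\times[-1,1]^l$ and $Q'=\prod Q_h\times[-1,1]^l$. The projection $Z'/\partial Z'\to Q'/\partial Q'$ is then null-homotopic as a pointed map of spaces. Here and below, $\partial$ denotes the part lying over the boundary of the cube.

Let $\hat Z=Z'\times[-1,1]$ and $X=Q'\times[-1,1]$, with projection $f\colon\hat Z\to X$. Let $\kappa\colon\partial X\to Q'/\partial Q'$ collapse everything except the open top face. The null-homotopy is precisely an extension of $\kappa f|_{\partial\hat Z}$ over $\hat Z$. Since $\kappa$ is a homotopy equivalence, Borsuk's homotopy extension theorem shows that $f|_{\partial\hat Z}$ extends to a continuous map $\psi\colon\hat Z\to\partial X$. Then
$$-\psi(z)\ne f(z)\qquad\text{for all }z\in\hat Z. \tag{6}$$
Indeed, equality would give $f(z)\in\partial X$ and hence $-f(z)=f(z)$, which is impossible.

Write $X=\prod X_h$, where $X_h=Q_h$ for $h<r$ and $X_r=Q_r\times[-1,1]^{l+1}$.

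*Step 3: the values.* Return to one factor and define
$$F^0(x)=\begin{cases}\{a(x)\},&x\in Q_+\setminus N,\\ \rho^{-1}(\rho a(x)),&x\in N,\\ \{b(x)\},&x\in Q_-\setminus N.\end{cases}$$
Its graph is a closed subset of $Z$. Partition $Q$ into finitely many locally closed sets $\Omega_\nu$, namely the two sets $Q_\pm\setminus N$ and the preimages in $N$ of the open simplices under $\rho a$. Give $F^0(x)$ the base point $o(x)=a(x)$ on $Q_+\setminus N$ and $o(x)=b(x)$ elsewhere.

On each $\Omega_\nu$ the function $o$ is continuous, and $F^0(x)$ is either a point or a copy of one fixed wedge summand of $A$. Let $A'_\nu$ be the wedge of the remaining summands. Embed all the $A'_\nu$ in one Euclidean space, each with its base point at the origin. For $x\in\Omega_\nu$ put
$$\epsilon(x)=\min\{1,\operatorname{dist}(x,\overline{\Omega}_\nu\setminus\Omega_\nu)\}>0,$$
$$F^1(x)=\big(F^0(x)\times\{0\}\big)\cup\big(\{o(x)\}\times\epsilon(x)A'_\nu\big).$$
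Every $F^1(x)$ is homeomorphic to $A$. The graph of $F^1$ is compact, since $\epsilon$ is continuous on $\Omega_\nu$ and tends to $0$ along sequences in $\Omega_\nu$ that converge to a point outside it.

Define $F_h(x_h)=\{x_h\}\times F_h^1(x_h)$, where $F_r^1$ ignores the extra coordinates, and choose a cube $Y_h$ containing all its values. This proves (ii).

The compact set $\bigcup_x\prod_hF_h(x_h)$ projects continuously into $\hat Z$, and $\prod_hF_h(x_h)$ goes into $f^{-1}(x)$. Compose this projection with $-\psi$ and extend the result to a continuous map $g_0\colon\prod Y_h\to X$. By (6) and compactness, $|g_0(y)-x|$ has a positive lower bound for $y\in\prod_hF_h(x_h)$. For small $\eta>0$, a sufficiently close polynomial approximation of $(1-\eta)g_0$ takes values in $X$ and satisfies (iii). □

We can now prove the main result.

THEOREM 3. *For every $k\ge1$ there is a simply connected compact polyhedron $A_k$, with nonzero free reduced integral homology, such that the following hold.*

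(a) *Let $F$ be a product of at most $k$ u.s.c. compact-valued correspondences, each value of which is contractible or homotopy equivalent to $A_k$. Then there is a solution for every regular pair $(K,\phi)$. In particular, the GQVLIP is solvable whenever $K$ has closed values and $(K,-\langle\theta,\pi\rangle)$ is regular with $\gamma=0$.*

(b) *There are Euclidean cubes $X,Y$, a product $F\colon X\to2^Y$ of $k+1$ u.s.c. correspondences, each value of which is homeomorphic to $A_k$, and a polynomial map $\theta$, such that no $x^*\in X$ and $y^*\in F(x^*)$ satisfy*
$$\langle\theta(x^*,y^*),z-x^*\rangle\ge0\qquad\text{for all }z\in X .$$

PROOF. Take $C$ from Proposition 1. Apply Proposition 2 with $r=k+1$, and let $A_k$ be the resulting polyhedron. Since $\mathcal R(A_k^\vee)\subset\mathcal R(C)$, we have $\ell(A_k^\vee)\ge k+1$. Theorem 1 gives (a).

For (b), put $F(x)=\prod_hF_h(x_h)$ and $\theta(x,y)=x-g(y)$. If $y\in F(x)$ and $z=g(y)$, then
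$$\langle\theta(x,y),z-x\rangle=-|x-g(y)|^2<0 .\qquad\square$$

REMARK 3. In (b) we have $K(x)\equiv X$, and the functional is continuous, affine in $z$, and zero at $z=x$. So the pair $(K,\phi)$ is regular and satisfies both (A) and (B). The only assumption of (a) that fails is the bound on the number of factors.

## 6. Application to generalized abstract economies

Following Tian [22], each agent $i\in I$ has sets $X_i$ and $Y_i$, constraints $S_i\colon X\to2^{X_i}$ and $F_i\colon X\to2^{Y_i}$, and a payoff $u_i\colon X\times Y\to\mathbb R$. Here $X=\prod X_i$ and $Y=\prod Y_i$. An *equilibrium* is a pair $(x^*,y^*)$ such that, for every $i$, we have $x_i^*\in S_i(x^*)$, $y_i^*\in F_i(x^*)$, and $x_i^*$ maximizes $u_i(x_{-i}^*,\cdot,y^*)$ on $S_i(x^*)$.

Call the economy *regular* if, for every $i$,

(i) $X_i$ is a nonempty compact convex subset of a Hausdorff locally convex space, and $Y_i$ is Hausdorff;

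(ii) $S_i$ is continuous with nonempty closed convex values;

(iii) $F_i$ is u.s.c. with nonempty compact values;

(iv) $u_i$ is continuous, and quasi-concave in $x_i$.

THEOREM 4. *Let $k\ge1$, and let $A_k$ be the polyhedron of Theorem 3.*

(a) *A regular economy has an equilibrium if every $F_i(x)$ is contractible or homotopy equivalent to $A_k$, and at most $k$ of the $F_i$ take a noncontractible value.*

(b) *There is a regular economy with $k+1$ agents and no equilibrium in which the $X_i$ and $Y_i$ are Euclidean cubes, $S_i(x)\equiv X_i$, every $F_i(x)$ is homeomorphic to $A_k$, and every $u_i$ is a polynomial that is strictly concave in $x_i$.*

PROOF. (a) A product of contractible-valued correspondences has contractible values and can be absorbed into any other factor. Hence Theorem 3(a) applies to $F=\prod F_i$. We may replace $Y$ by the compact set $F(X)$. By Berge's maximum theorem, the best reply correspondence
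$$\beta(x,y)=\prod_i\operatorname*{arg\,max}_{z_i\in S_i(x)}u_i(x_{-i},z_i,y)$$
is u.s.c. with nonempty compact convex values.

Suppose there is no equilibrium. Then $x\notin\beta(x,y)$ on the graph of $F$. By separation and upper semi-continuity, the graph has a finite open cover $\{O_\nu\}$, with continuous linear functionals $f_\nu$, such that $f_\nu(z-x)>0$ for $(x,y)\in O_\nu$ and $z\in\beta(x,y)$. Take a subordinate partition of unity $\{\lambda_\nu\}$, extend each $\lambda_\nu$ continuously to $X\times Y$, and put
$$\phi(x,y,z)=\sum_\nu\lambda_\nu(x,y)f_\nu(z-x).$$
With $K(x)\equiv X$ and $\gamma=0$, the pair $(K,\phi)$ is regular. But $\phi(x,y,z)>0$ whenever $y\in F(x)$ and $z\in\beta(x,y)$. This contradicts Theorem 3(a).

(b) Use the data of Proposition 2 from the proof of Theorem 3, and put $u_i(x,y)=-|x_i-g_i(y)|^2$. An equilibrium would satisfy $x^*=g(y^*)$ and $y_i^*\in F_i(x_i^*)$ for all $i$, which is impossible. □

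REMARK 4. Define the *threshold* of a nonempty compact polyhedron $A$ as the supremum of the numbers $k$ such that every regular economy with at most $k$ agents, and with all $F_i(x)$ homeomorphic to $A$, has an equilibrium. A two-point space has threshold $0$, and a point has threshold $\infty$. By Theorem 4, the set of thresholds is exactly $\{0,1,2,\dots\}\cup\{\infty\}$.
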